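\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{\bf Uniform Normal Approximation and the Optimal Empty Cell Penalty for Minimum Penalized $S$-Divergence Estimators under Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum penalized $S$-divergence estimator when the empty cells need not be negligible. The limit theorem of Ghosh and Basu treats one fixed distribution, under a square root summability condition and a bounded density ratio, and its limit does not involve the penalty. We prove a Berry--Esseen bound with an explicit centring and covariance, both of which depend on the penalty. The bound has the optimal order $n^{-1/2}$ and holds under moment conditions, whatever the number of cells and their expected frequencies. For the Poisson model it gives a normal approximation that is uniform over means $\theta$ up to order $n^2$. When $n/\sqrt\theta$ stays bounded, the penalty enters the limiting variance. We find the optimal penalty in closed form and prove that a plug-in rule attains the minimum variance.
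\end{abstract}

\section{Introduction}

Minimum divergence estimators are attractive for count data because they can resist outliers at little or no cost in asymptotic efficiency \citep{Simpson,Lindsay}. Their weak point is the sparse sample. The most robust divergences put a large, or even infinite, weight on the empty cells, and the estimators suffer when such cells carry much of the model probability.

A standard remedy is to replace this weight by a penalty factor $h$ \citep{HB,BB}. \citet{MBP} showed that the penalty leaves the limit law unchanged for finitely defined disparities. \citet{GB} penalized the whole $S$-divergence family of \citet{Getal}. Their main theorem states that a consistent sequence of roots has the normal limit obtained by \citet{Ghosh} without a penalty, under the same assumptions. The recent theory of \citet{Roy} covers a larger class of unpenalized divergences and keeps assumptions of the same form. All these results concern a fixed distribution, where the empty cells vanish from the limit. They cannot distinguish between two values of $h$. Accordingly \citet{GB} chose $h$ by simulation under the Poisson model, and left an automatic choice as a problem for further research.

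Our first contribution is a finite sample version of their theorem (Theorem \ref{T:BE}). It bounds the error of a normal approximation at the rate $n^{-1/2}$, with a constant that depends only on moment and eigenvalue bounds. The true distribution may lie outside the model, and a fixed fraction of its mass may fall in empty cells. The summability and bounded ratio assumptions are not needed. A companion limit theorem uses fewer moments and allows a random penalty. It contains the theorem of \citet{GB} whenever $\lambda(1-\alpha)<0$, a range that includes every divergence which is infinite at an empty cell. Some restriction of this kind is unavoidable, since we show that their theorem fails at $\alpha=\lambda=0$ with $h\neq1$.

Our second contribution is a solution of the penalty selection problem for the Poisson model (Theorems \ref{T:Pois} and \ref{T:opt}). We identify the regime in which $h$ matters at first order, compute the variance there, and minimize it. A plug-in penalty performs asymptotically as well as the best penalty chosen with knowledge of the true mean.

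The methods draw on several sources. Berry--Esseen bounds for minimum contrast estimators go back to \citet{Pf}, but there the criterion is a sum over the observations. Ours is a nonlinear function of the cell counts, known as a decomposable statistic. Normal approximation of such statistics has been studied by \citet{MJM} and \citet{CRX}, among others. We use the form of Stein's method due to \citet{Ch} and \citet{SZ19,SZ25}, and treat the remainder in the spirit of \citet{CS}. The closest work on estimation from sparse counts is that of \citet{AK}. They consider unbiased estimating equations for independent Poisson counts with means of one common order, and obtain limiting variances and optimal weights. The penalized equation is biased, and its multinomial counts have means of all orders at once.

Section \ref{S:def} describes the estimator and its existing theory. Section \ref{S:main} proves the general results. Section \ref{S:h} treats the choice of $h$, and Section \ref{S:end} concludes.

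\section{The Minimum Penalized $S$-Divergence Estimator (MPSDE) and its Existing Theory}\label{S:def}

Let $X_1,\dots,X_n$ be independent with probability mass function $g$, not a point mass, on a countable set $\chi$. Let $N_x$ be the frequency of the cell $x$, and put $r_n(x)=N_x/n$ and $\nu_x=ng(x)$. The model $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ is positive on $\chi$ and has score $u_\theta=\nabla\log f_\theta$. For $\alpha\ge0$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The penalized $S$-divergence is
\[
PSD(\theta)=\sum_{x:N_x>0}\Big[\frac{f_\theta^{1+\alpha}}{A}-\frac{1+\alpha}{AB}f_\theta^Br_n^A+\frac{r_n^{1+\alpha}}{B}\Big]+h\sum_{x:N_x=0}f_\theta^{1+\alpha},
\]
where the bracket is defined by continuity if $AB=0$.

Write $\ell(t)=(t^A-1)/A$, or $\log t$ if $A=0$. For $\mu>0$ define
\[
\psi_h(k,\mu)=\mu\,\ell(k/\mu),\qquad \kappa(k,\mu)=k^A\mu^{1-A}\qquad(k\ge1),
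\]
with $\psi_h(0,\mu)=-h\mu$ and $\kappa(0,\mu)=0$. Put $w_\theta=sf_\theta^\alpha$, where $s>0$ is a normalizing constant that we are free to choose. The negative gradient of $s\,PSD/(1+\alpha)$ is
\[
\Psi(\theta)=\frac1n\sum_x\psi_h(N_x,nf_\theta(x))\,w_\theta(x)u_\theta(x),
\]
and the MPSDE solves $\Psi(\theta)=0$. Since $\mu\,\partial_\mu\psi_h=\psi_h-\kappa$, the Hessian $H=-\nabla\Psi$ is
\begin{equation}\label{E:H}
H(\theta)=\frac1n\sum_xw_\theta\big[\kappa\,u_\theta u_\theta^T-\psi_h\{(1+\alpha)u_\theta u_\theta^T+\nabla u_\theta\}\big].
\end{equation}

For a fixed $g>0$, the best fitting parameter $\theta^g$ solves $\sum_x\ell(g/f_\theta)f_\theta^{1+\alpha}u_\theta=0$. With $f$ and $u$ evaluated at $\theta^g$, the population Hessian and the variance of the linearized equation are
\begin{align*}
J_g&=\sum_xf^{1+\alpha}\big[(g/f)^Auu^T-\ell(g/f)\{(1+\alpha)uu^T+\nabla u\}\big],\\
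V_g&=\Var_g\big[(g/f)^{A-1}f^\alpha u\big].
\end{align*}
Theorem 4.3 of \citet{GB} states that a consistent sequence of roots satisfies
\begin{equation}\label{E:old}
\sqrt n(\hat\theta-\theta^g)\xrightarrow{\mathcal D}N_p(0,J_g^{-1}V_gJ_g^{-1})
\end{equation}
under conditions (SA1)--(SA7) of \citet{Ghosh}; we read their $J_g$ as the Hessian above. The first four conditions require identifiability, a common support, three derivatives and a positive definite $J_g$. The others hold uniformly for $\theta$ near $\theta^g$.
\begin{itemize}
\item[(SA5)] $\sum_xg^{1/2}f_\theta^\alpha(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|)$ is bounded.
\item[(SA6)] $f_\theta^\alpha(|u_\theta|^3+|u_\theta||\nabla u_\theta|+|\nabla^2u_\theta|)$ is dominated by a function with bounded expectation under $g$ and $f_\theta$.
\item[(SA7)] $(g/f_\theta)^{A-1}$ is bounded.
\end{itemize}

These conditions are restrictive. For example, (SA7) fails at the Poisson model for every $A\ne1$, because $g/f_\theta$ is then exponential in $x$.

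They are also not always sufficient. Take $\alpha=\lambda=0$ and $h\ne1$, and fit the geometric model $f_\theta(x)=\theta^x/(1+\theta)^{x+1}$, $x\geq0$, to Poisson data with mean one. Then $\theta^g=1$, and (SA1)--(SA7) hold. The estimating equation is
\[
\theta-\bar X=(1-h)\sum_{x:N_x=0}(x-\theta)f_\theta(x).
\]
Let $x_n=\lceil2\log n/\log\log n\rceil$, so that $n/x_n!\to0$. With probability tending to one, the cells $0$ and $1$ are occupied and the cell $x_n$ is empty. For $\theta\in[1/2,3/2]$ all terms of the sum are then positive, and the term at $x_n$ is at least $\frac25\,3^{-x_n}=n^{-o(1)}$. Hence $\sqrt n|\hat\theta-1|\to\infty$ in probability for every consistent sequence of roots, and (\ref{E:old}) fails. Our conditions will therefore have to control the model mass in cells where $g$ is small.

\section{Finite Sample and Asymptotic Properties of the MPSDE}\label{S:main}

From now on $\chi$, $g$, the model, $h$ and $s$ may all depend on $n\ge4$. Fix a nonrandom reference point $\theta_*$, and let $\hat\theta$ be the root of $\Psi$ nearest to it, defined arbitrarily when there is no unique nearest root. Quantities without an argument $\theta$ are evaluated at $\theta_*$. For $g(x)>0$ put
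\[
v(x)=\frac{\Var\psi_h(N_x,nf(x))}{\Var N_x},\qquad c(x)=\frac{\Cov\{\psi_h(N_x,nf(x)),N_x\}}{\Var N_x}.
\]
With $\xi=\sum_xg\,c\,wu$, define
\[
b=E\Psi(\theta_*),\quad J=EH(\theta_*),\quad V=\sum_xg\,v\,w^2uu^T-\xi\xi^T,\quad\Sigma=J^{-1}VJ^{-1}.
\]
These quantities involve only one-dimensional binomial expectations. Natural choices of $\theta_*$ are $\theta^g$ and a zero of $E\Psi$; for the latter, $b=0$.

Let $\mathcal B$ be the closed ball of radius $1/M$ about $\theta_*$, where $M\ge1$. Define
\[
R(\rho)=\rho\{1+|\ell(1/\rho)|\},\qquad\Lambda_\theta(x)=w_\theta(x)\,R\Big(\frac{nf_\theta(x)}{1+\nu_x}\Big),
\]
and
\begin{gather*}
D_1=\Lambda|u|,\qquad D_2=\Lambda(|u|^2+|\nabla u|),\\
D_3=\sup_{\theta\in\mathcal B}\Lambda_\theta(|u_\theta|^3+|u_\theta||\nabla u_\theta|+|\nabla^2u_\theta|).
\end{gather*}
We write $\|\cdot\|_q$ for the $L^q$ norm, taken under $g$ for functions on $\chi$. The conditions are as follows.
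\begin{itemize}
\item[(P1)] $|h|\le M$. Each $f_\theta(x)$ is three times differentiable on $\mathcal B$. The series $s\sum_xf_\theta^{1+\alpha}$ can be differentiated there three times term by term, with absolute convergence, and these three derivatives are bounded by $M$.
\item[(P2)] $\|D_1\|_4+\|D_2\|_4+\|D_3\|_2\le M$.
\item[(P3)] The eigenvalues of $J$ and $V$ are at least $1/M$.
\end{itemize}
Put $m=|A|+2$. If $A\le1$, then $R(\rho)\le C(1+\rho)^m$, so (P2) follows from ordinary moment bounds on the score, its derivatives and $f_\theta/g$. Throughout this section, $C$ denotes constants that depend only on $\alpha,\lambda,p$ and $M$.

We need three lemmas. Put
\[
\omega(k,\nu)=\frac{1+k}{1+\nu}+\frac{1+\nu}{1+k},\qquad\bar\psi(k,\mu)=\psi_h(k,\mu)+h\mu,
\]
and let $\Delta$ be the forward difference in $k$. We say that a statistic $T=\sum_x\gamma_x(N_x)$ has \emph{envelope} $D$ if $\gamma_x(0)=0$ and, for all $x$ and $k\geq0$,
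\[
\frac{|\gamma_x(k)|}{k\vee1}+|\Delta\gamma_x(k)|+(1+\nu_x)|\Delta^2\gamma_x(k)|\le D(x)\,\omega(k,\nu_x)^{m+1}.
\]
Changing $k$ by one changes $\omega$ by a factor of at most two. We also use the identity
\begin{equation}\label{E:size}
E[NF(N)]=\nu EF(N'+1),\qquad N\sim\Bin(n,\nu/n),\quad N'\sim\Bin(n-1,\nu/n).
\end{equation}

\begin{lemma}\label{L:cell}
Assume (P1).
\begin{itemize}
\item[(i)] If $N\sim\Bin(n-j,\nu/n)$ with $0\le j\le2$, then $E\omega(N,\nu)^q\le C_q$ for every $q>0$.
\item[(ii)] For $\gamma=\bar\psi(\cdot,\mu)$ or $\gamma=\kappa(\cdot,\mu)$, and all $k,\nu\ge0$,
\[
\frac{|\gamma(k)|}{k\vee1}+|\Delta\gamma(k)|+(1+k)|\Delta^2\gamma(k)|\le CR\Big(\frac{\mu}{1+k}\Big)\le CR\Big(\frac{\mu}{1+\nu}\Big)\omega(k,\nu)^m.
\]
\item[(iii)] Up to nonrandom terms bounded by $Cn$, the entries of $n\Psi(\theta_*)$ and $nH(\theta_*)$ have envelopes $CD_1$ and $CD_2$. Also $\sup_{\mathcal B}|\nabla H|\le C+L/n$ for a statistic $L$ with envelope $CD_3$.
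\item[(iv)] If $N\sim\Bin(n,\nu/n)$ and $\nu>0$, then
\[
|E\psi_h(N,\mu)-\mu\ell(\nu/\mu)|\le C\min(\nu,1)\Big\{R\Big(\frac\mu\nu\Big)+R\Big(\frac\mu{1+\nu}\Big)\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $q$ to be an integer. Factorial moments give $E(1+N)^q\le C_q(1+\nu)^q$. The negative moment $E(1+N)^{-q}$ is at most one, and also at most $q!\,E\prod_{l=1}^q(N+l)^{-1}\le q!(2/\nu)^q$.

(ii) The identities $t^A=1+A\ell(t)$ and $\ell(tt')=\ell(t)+t^A\ell(t')$ give
\[
\rho^{1-A}\le CR(\rho),\qquad R(\rho t)\le CR(\rho)R(t)\le CR(\rho)(t+1/t)^m.
\]
This proves the second inequality. For real $k\ge1$ we have $|\gamma(k)|\le CkR(\mu/k)$, while $\gamma'(k)$ and $k\gamma''(k)$ are constant multiples of $(\mu/k)^{1-A}$. This proves the first inequality for $k\ge1$. For $k=0$, use $\gamma(0)=0$ and $|\gamma(1)|+|\gamma(2)|\le CR(\mu)$.

(iii) Write $\Psi=-h\sum_xf_\theta w_\theta u_\theta+n^{-1}\sum_x\bar\psi\,w_\theta u_\theta$. The first part and its first two derivatives are bounded by (P1). The second part is a finite sum. We differentiate it using $\mu\partial_\mu\bar\psi=\bar\psi-\kappa$ and $\mu\partial_\mu\kappa=(1-A)\kappa$, and apply (ii). This gives the claims with $L=C\sum_xD_3(x)N_x\omega(N_x,\nu_x)^m$. The envelope of $L$ follows from $|\partial_k^j\omega|\le2\omega/(1+k)^j$ for $j=1,2$.

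(iv) The difference equals $E\bar\psi(N,\mu)-\mu\{\ell(\nu/\mu)+h\}$. For $\nu\le1$, bound the two terms separately, using (i), (ii) and (\ref{E:size}). For $\nu>1$, rewrite it as
\[
\nu(\mu/\nu)^{1-A}E[\ell(N/\nu);N\ge1]-\mu\{\ell(\nu/\mu)+h\}P(N=0).
\]
Here $E[N/\nu-1;N\ge1]=P(N=0)\le e^{-\nu}$ and $|\ell(t)-t+1|\le C(t-1)^2(1+t^{A-2})$. Since $E(N/\nu-1)^4\le4/\nu^2$, the Cauchy--Schwarz inequality and (i) give $|E[\ell(N/\nu);N\ge1]|\le C/\nu$. The bound follows.
\end{proof}

Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a statistic $T$, let $T^i$ be its value after $X_i$ is replaced by $X_i'$. Define
\begin{equation}\label{E:U}
\begin{gathered}
\delta_i=E[T-T^i\mid X_1,\dots,X_i,X_i'],\\
U=\sum_i\delta_i(T-T^i),\qquad U^*=\sum_i|\delta_i|(T-T^i).
\end{gathered}
\end{equation}
We use the Efron--Stein inequality $\Var T\le\frac12\sum_iE(T-T^i)^2$, which holds for any function of independent variables \citep{Steele}.

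\begin{lemma}\label{L:dec}
Let $T=\sum_x\gamma_x(N_x)$ have envelope $D$.
\begin{itemize}
\item[(i)] $E|T|\le Cn\|D\|_1$, $\|T-T^i\|_q\le C\|D\|_q$ for $q=2,4$, and $\Var T\le Cn\|D\|_2^2$.
\item[(ii)] Suppose $\|D\|_2<\infty$, and define $v(x)$ and $c(x)$ with $\gamma_x$ in place of $\psi_h$. Then
\[
0\le\sum_xgv-\Big(\sum_xgc\Big)^2-\frac{\Var T}n\le\frac{C\|D\|_2^2}n.
\]
\item[(iii)] $\Var U+\Var U^*\le Cn\|D\|_4^4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_x^{(i)}$ and $N_x^{(ij)}$ be the counts with the indicated observations deleted. Put $\eta_i(x)=\Delta\gamma_x(N_x^{(i)})$ and $\bar\eta_i(x)=E[\eta_i(x)\mid X_1,\dots,X_{i-1}]$. Then
\[
T-T^i=\eta_i(X_i)-\eta_i(X_i'),\qquad\delta_i=\bar\eta_i(X_i)-\bar\eta_i(X_i').
\]
The function $\eta_i$ is independent of $(X_i,X_i')$. Part (i) now follows from Lemma \ref{L:cell}(i), (\ref{E:size}) and the Efron--Stein inequality.

(ii) The martingale differences of $T$ are $\bar\eta_i(X_i)-\sum_xg(x)\bar\eta_i(x)$. For the single term $\gamma_x(N_x)$ they are $\bar\eta_i(x)\{I(X_i=x)-g(x)\}$. Consequently
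\begin{equation}\label{E:cv}
c(x)=E\eta_1(x),\qquad c(x)^2\le v(x)=\frac1n\sum_iE\bar\eta_i(x)^2\le E\eta_1(x)^2.
\end{equation}
The middle expression in (ii) therefore equals $n^{-1}\sum_i\Var\sum_xg\bar\eta_i$, which lies between $0$ and $\Var\sum_xg\eta_1$. Since $g(y)/(1+\nu_y)\le1/n$, replacing $X_j$, $j\geq2$, changes $\sum_xg\eta_1$ by at most
\[
\frac1n\sum_{y\in\{X_j,X_j'\}}D(y)\,\omega(N_y^{(1j)},\nu_y)^{m+1}.
\]
The Efron--Stein inequality gives the upper bound.

(iii) We apply the Efron--Stein inequality to the independent pairs $(X_j,X_j')$. Fix $j$, and replace the $j$th pair by a new pair with first member $\tilde X_j$. It is enough to show that $U$ and $U^*$ change by at most $C\|D\|_4^2$ in $L^2$. Their $j$th summands satisfy this bound by (i).

For $i\ne j$, let $\Omega_i(x)$ be the sum of $\omega(N_x^{(ij)},\nu_x)^{m+1}$ and its conditional expectation given $X_1,\dots,X_{i-1}$. It has bounded moments and is independent of the $i$th and $j$th pairs. Before and after the replacement, $|\eta_i(x)|$ and $|\bar\eta_i(x)|$ are at most $CD(x)\Omega_i(x)$. The variables $\eta_i(x)$ and $\bar\eta_i(x)$ change only if $x\in\{X_j,\tilde X_j\}$, and then by at most $D(x)\Omega_i(x)/(1+\nu_x)$. Put
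\[
\Xi_i=D(X_i)\Omega_i(X_i)+D(X_i')\Omega_i(X_i'),\qquad I_i(y)=I(X_i=y)+I(X_i'=y).
\]
In either $U$ or $U^*$, the summands with $i\ne j$ thus change in total by at most
\begin{equation}\label{E:change}
C\sum_{y\in\{X_j,\tilde X_j\}}\frac1{1+\nu_y}\sum_{i\ne j}I_i(y)\,\Xi_i^2.
\end{equation}
Fix $y$ and let $S_i=\sum_{l\ne i,j}I_l(y)$. This variable is independent of the $i$th pair, and $\|2+S_i\|_2\le C(1+\nu_y)$. We apply the Cauchy--Schwarz inequality to the sum over $i$, and then again conditionally on the $i$th pair, to get
\begin{align*}
E\Big(\sum_{i\ne j}I_i(y)\Xi_i^2\Big)^2&\le\sum_{i\ne j}E[(2+S_i)I_i(y)\Xi_i^4]\\
&\le C(1+\nu_y)\sum_{i\ne j}E[I_i(y)\{D(X_i)^4+D(X_i')^4\}]\\
&\le C(1+\nu_y)^2\{D(y)^4+\|D\|_4^4\}.
\end{align*}
The variables $I_i(y)$ and $\Xi_i$ are independent of $(X_j,\tilde X_j)$. Averaging over $y$ under $g$ shows that (\ref{E:change}) has second moment at most $C\|D\|_4^4$.
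\end{proof}

The next lemma is a version of the bounds of \citet{SZ19,SZ25}, with a remainder term of the kind used by \citet{CS}. We include its short proof.

\begin{lemma}\label{L:stein}
Let $W$ be a statistic with mean zero and variance one, and define $\delta_i,U,U^*$ by (\ref{E:U}) with $T=W$. For any statistic $Q$,
\[
\sup_z|P(W+Q\le z)-\Phi(z)|\le\tfrac12\sqrt{\Var U}+2\sqrt{\Var U^*}+E|Q|+\tfrac52\sum_iE|\delta_i(Q-Q^i)|.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. We have $\sum_iE[\delta_i\mid X_1,\dots,X_n]=W$, and exchanging $X_i$ with $X_i'$ reverses the sign of $\delta_i$. Hence $EU^*=0$, and $E[WY]=\frac12\sum_iE[\delta_i(Y-Y^i)]$ for every square integrable statistic $Y$. In particular, $EU=2$.

Let $F$ be the bounded solution of $F'(y)-yF(y)=I(y\le z)-\Phi(z)$. The functions $|F|$, $|F'|$ and $|yF(y)|$ are at most one, and $yF(y)$ is increasing \citep[Lemma 2.3]{CGS}. So $\Gamma(y)=yF(y)+I(y>z)$ is increasing, $|\Gamma|\le2$, and $|F'(y)-F'(y')|\le|\Gamma(y)-\Gamma(y')|$. It follows that
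\[
|F(y)-F(y')-F'(y)(y-y')|\le(y-y')\{\Gamma(y)-\Gamma(y')\}.
\]
Put $\tilde W=W+Q$ and $d_i=\tilde W-\tilde W^i$. Taking $Y=F(\tilde W)$ and using the exchange once more, we obtain
\begin{align*}
\Big|E[WF(\tilde W)]-\tfrac12E\Big[F'(\tilde W)\sum_i\delta_id_i\Big]\Big|&\le\tfrac12\sum_iE\big[|\delta_i|d_i\{\Gamma(\tilde W)-\Gamma(\tilde W^i)\}\big]\\
&=E\Big[\Gamma(\tilde W)\sum_i|\delta_i|d_i\Big].
\end{align*}
Since $P(\tilde W\le z)-\Phi(z)=E[F'(\tilde W)-\tilde WF(\tilde W)]$, its absolute value is at most
\[
E|Q|+E\Big|1-\tfrac12\sum_i\delta_id_i\Big|+2E\Big|\sum_i|\delta_i|d_i\Big|.
\]
Substituting $d_i=(W-W^i)+(Q-Q^i)$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{T:BE}
Let $\alpha\ge0$ and $\lambda\in\mathbb R$, and assume (P1)--(P3). There are constants $a>0$ and $C$, depending only on $\alpha,\lambda,p$ and $M$, with the following properties. With probability at least $1-C(n^{-1}+|b|^2)$, the function $PSD$ is strictly convex on the ball $|\theta-\theta_*|\le a$, and $\hat\theta$ is its unique stationary point there. For every $t\in\mathbb R^p\setminus\{0\}$,
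\begin{equation}\label{E:BE}
\sup_z\Big|P\Big(\frac{\sqrt n\,t^T(\hat\theta-\theta_*-J^{-1}b)}{(t^T\Sigma t)^{1/2}}\le z\Big)-\Phi(z)\Big|\le\frac{C(1+n|b|^2)}{\sqrt n}.
\end{equation}
In particular, the bound is $C/\sqrt n$ when $\theta_*$ is a zero of $E\Psi$.
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $n$ exceeds any given constant.

\textit{Existence and uniqueness:} Let $Y$ be the vector of all entries of $\sqrt n\{\Psi(\theta_*)-b\}$ and $\sqrt n\{H(\theta_*)-J\}$. Lemmas \ref{L:cell} and \ref{L:dec} show that $|J|+|V|\le C$ and
\begin{equation}\label{E:Y}
\|Y\|_2\le C,\qquad\|Y-Y^i\|_4\le Cn^{-1/2},\qquad EL+\Var L\le Cn.
\end{equation}
On the event $L\le EL+n$, the Hessian is Lipschitz on $\mathcal B$ with a constant $C_0\ge1$. Put $a=1/(4MC_0)$. Let $\mathcal E$ be the event that
\[
L\le EL+n,\qquad|H(\theta_*)-J|\le\frac1{4M},\qquad|\Psi(\theta_*)|<\frac a{4M}.
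\]
By (\ref{E:Y}) and Chebyshev's inequality, $P(\mathcal E^c)\le C(n^{-1}+|b|^2)$.

On $\mathcal E$, the eigenvalues of $H(\theta)$ are at least $1/(2M)$ for $|\theta-\theta_*|\le a$. On the boundary of this ball, $s\,PSD/(1+\alpha)$ exceeds its value at $\theta_*$ by at least $a^2/(4M)-a|\Psi(\theta_*)|>0$. The ball therefore contains exactly one stationary point, which is $\hat\theta$. Strong convexity also gives $|\hat\theta-\theta_*|\le2M|\Psi(\theta_*)|$.

\textit{Normal approximation:} On $\mathcal E$, a Taylor expansion of $\Psi(\hat\theta)=0$ yields
\begin{equation}\label{E:taylor}
|J(\hat\theta-\theta_*)-\Psi(\theta_*)|\le|H(\theta_*)-J|\,|\hat\theta-\theta_*|+C_0|\hat\theta-\theta_*|^2.
\end{equation}
The right side is at most $C(|Y|^2/n+|b|^2)$.

Take $|t|=1$, and let $\tilde\sigma^2$ be the variance of $\sqrt n\,t^TJ^{-1}\Psi(\theta_*)$. Lemma \ref{L:dec}(ii) gives $|\tilde\sigma^2-t^T\Sigma t|\le C/n$, and $t^T\Sigma t\ge1/C$. So we may use $\tilde\sigma$ as the denominator in (\ref{E:BE}), at a cost of $C/n$. On $\mathcal E$, the resulting variable lies between $W-Q$ and $W+Q$, where
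\[
W=\sqrt n\,t^TJ^{-1}\{\Psi(\theta_*)-b\}/\tilde\sigma,\qquad Q=Cn^{-1/2}(|Y|^2+n|b|^2).
\]
Up to an additive constant, $W$ has envelope $CD_1/\sqrt n$. Lemma \ref{L:dec} therefore gives $\Var U+\Var U^*\le C/n$ and $\|\delta_i\|_4\le Cn^{-1/2}$. Also $EQ\le Cn^{-1/2}(1+n|b|^2)$. By H\"older's inequality and (\ref{E:Y}),
\[
E|\delta_i(Q-Q^i)|\le Cn^{-1/2}\|\delta_i\|_4\|Y-Y^i\|_4\|Y\|_2\le Cn^{-3/2}.
\]
Applying Lemma \ref{L:stein} with $Q$ and with $-Q$, and adding $P(\mathcal E^c)$, proves (\ref{E:BE}).
\end{proof}

The order $n^{-1/2}$ cannot be improved. At the Poisson model with $\alpha=\lambda=0$ and $h=1$, we have $b=0$ and $\hat\theta=\bar X$, which has atoms of that order.

The root can be identified without knowing $\theta_*$. On $\mathcal E$ we have $|\hat\theta-\theta_*|<a/2$. Hence $\hat\theta$ is also the root nearest to any preliminary estimate within $a/4$ of $\theta_*$.

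For convergence alone fewer moments suffice, and the penalty may be random. Let $\Pi(\theta)=\sum_{x:N_x=0}f_\theta w_\theta u_\theta$, so that $\Psi$ is affine in $h$ with slope $-\Pi$.

\begin{theorem}\label{T:CLT}
Consider a sequence of problems in which (P1) and the part of (P3) concerning $J$ hold with a fixed $M$. Suppose that $D_1(X_1)^2$ and $D_2(X_1)$ are uniformly integrable, $\|D_3\|_1$ is bounded, $b=O(n^{-1/2})$ and $\Sigma\to\Sigma_\infty$. Then $\hat\theta$ is a root with probability tending to one, and
\[
\sqrt n(\hat\theta-\theta_*-J^{-1}b)\xrightarrow{\mathcal D}N_p(0,\Sigma_\infty).
\]
The same holds for the estimator computed with a random penalty $\hat h=O_p(1)$, provided that $(\hat h-h)\sqrt n\,\Pi(\theta_*)$ and $(\hat h-h)\nabla\Pi(\theta_*)$ tend to zero in probability.
\end{theorem}

\begin{proof}
\textit{Consistency:} Lemma \ref{L:dec}(i) gives $\Psi(\theta_*)=O_p(n^{-1/2})$ and $\sup_{\mathcal B}|\nabla H|=O_p(1)$. In $H(\theta_*)-J$, the cells with $D_2>n^{1/8}$ contribute $o(1)$ in $L^1$, and the other cells contribute a variance of $O(n^{-3/4})$. So $H(\theta_*)-J=o_p(1)$. The convexity argument above now applies on the ball of radius $n^{-1/4}$. Together with (\ref{E:taylor}), it gives $\hat\theta-\theta_*=J^{-1}\Psi(\theta_*)+o_p(n^{-1/2})$.

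The function $\Pi$ is the difference of the functions $\Psi$ at $h=0$ and $h=1$, so $\sup_{\mathcal B}|\nabla^2\Pi|=O_p(1)$. Using $\hat h$ thus keeps $\sup_{\mathcal B}|\nabla H|=O_p(1)$. It changes $\Psi(\theta_*)$ by $o_p(n^{-1/2})$ and $H(\theta_*)$ by $o_p(1)$, so the expansion is unaffected.

\textit{Asymptotic normality:} By Lemma \ref{L:dec}(ii), the variance of $\sqrt n\,t^TJ^{-1}\{\Psi(\theta_*)-b\}$ tends to $t^T\Sigma_\infty t$. We may assume that this limit is positive. Deleting the cells with $D_1>n^{1/8}$ and recentring changes the variable by $o(1)$ in $L^2$. For what remains, Lemma \ref{L:dec}(iii) gives $\Var U+\Var U^*=O(n^{-1/2})$. Lemma \ref{L:stein} with $Q=0$ and the Cram\'er--Wold device finish the proof.
\end{proof}

We next specialize to the setting of \citet{GB}.

\begin{corollary}\label{C:fixed}
Let $g>0$, the model and $h$ be fixed. Take $s=1$ and $\theta_*=\theta^g$, and put $\bar D_j=\sup_nD_j$. Assume that (P1) holds, $J_g$ is positive definite, $\bar D_1\in L^2(g)$ and $\bar D_2,\bar D_3\in L^1(g)$.
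\begin{itemize}
\item[(i)] If $\sum_xg^{1/2}\bar D_1<\infty$, then (\ref{E:old}) holds. For $A<1$, conditions (SA1)--(SA7) imply all these hypotheses.
\item[(ii)] Suppose instead that the integrability of $\bar D_1$ and $\bar D_2$ persists when their suprema also run over $\theta\in\mathcal B$. Then $E\Psi$ has zeros $\theta_n\to\theta^g$, and a consistent sequence of roots satisfies (\ref{E:old}) with centring $\theta_n$.
\end{itemize}
\end{corollary}

\begin{proof}
For each $x$, $N_x/n\to g(x)$ in probability, and Lemma \ref{L:cell}(i)--(ii) supplies uniform integrability. Therefore
\[
n^{-1}E\bar\psi\to f\{\ell(g/f)+h\},\qquad n^{-1}E\kappa\to g^Af^{1-A},
\]
and $\Delta\psi_h(N_x^{(1)},nf)\to(g/f)^{A-1}$ in $L^2$. By (\ref{E:cv}) and dominated convergence, $b\to0$, $J\to J_g$ and $V\to V_g$.

(i) Lemma \ref{L:cell}(iv) and the equation for $\theta^g$ give
\[
\sqrt n\,|b|\le C\sum_x\sqrt n\min(g,1/n)\bar D_1.
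\]
Each term tends to zero and is at most $g^{1/2}\bar D_1$. Hence $\sqrt n\,b\to0$, and Theorem \ref{T:CLT} applies.

If $A<1$, then (SA7) says that $f_\theta/g$ is bounded, so $\Lambda_\theta$ is at most a constant multiple of $f_\theta^\alpha$. The conditions on $\bar D_1$ and $\bar D_2$ follow from (SA5), and that on $\bar D_3$ from (SA6). The same bounds justify the termwise differentiation in (P1).

(ii) The matrix $EH(\theta)$ is Lipschitz uniformly in $n$. The convexity argument, applied to $E\{PSD(\theta)-PSD(\theta^g)\}$, gives a zero $\theta_n$ of $E\Psi$ with $|\theta_n-\theta^g|=O(|b|)$. The limits of $J$ and $V$ also hold along $\theta_n$, by dominated convergence. Now apply Theorem \ref{T:CLT} with $\theta_*=\theta_n$ and a smaller ball.
\end{proof}

For example, when $A\le1$, part (ii) covers the correctly specified zeta model $f_\theta(x)\propto x^{-\theta}$, $x\ge1$, for every $\theta>1$. Indeed, the score grows logarithmically, and $f_\theta/g=O(x^\epsilon)$ on a small ball. At $\alpha=0$, condition (SA5) fails for $\theta\le2$.

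The change of centring can be necessary here. For $\alpha=\lambda=0$ we have $b=(1-h)\sum_xf(1-f)^nu$. The score is below $-1$ outside a finite set, and the cells with $f\le1/n$ have mass of order $n^{1/\theta-1}$. So $\sqrt n|b|\to\infty$ if $\theta<2$ and $h\ne1$. As $EH$ is bounded, $\sqrt n|\theta_n-\theta^g|\to\infty$ as well.

\section{The Poisson Model: Optimal Choice of the Penalty Factor $h$}\label{S:h}

Let $f_\theta$ be the Poisson model and $g=f_{\theta_0}$. Fix $K\ge1$ and assume that
\[
A\le1,\qquad0\le h\le K,\qquad1/K\le\theta_0\le Kn^2.
\]
The range $A\le1$ contains all the divergences in the simulations of \citet{GB}. Constants now depend on $\alpha,\lambda$ and $K$.

We apply Section \ref{S:main} to the parameter $t=(\theta-\theta_0)/\sqrt{\theta_0}$, with reference point $t=0$ and $s=\theta_0^{\alpha/2}$. Write $\Sigma_n(h)=V/J^2$, and let $\hat\theta_h$ be the estimator on the original scale.

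For a Poisson variable $Y$ with mean $\mu$, define
\[
\beta_h(\mu)=\frac{E\psi_h(Y,\mu)}\mu,\quad c_h(\mu)=\frac{\Cov\{\psi_h(Y,\mu),Y\}}\mu,\quad v_h(\mu)=\frac{\Var\psi_h(Y,\mu)}\mu.
\]
With $\varphi$ the standard normal density and $\tau>0$, put
\[
\langle F\rangle_q=\int z^2\varphi(z)^{1+q}F(\tau\varphi(z))\,dz,\qquad\sigma^2(\tau,h)=\frac{\langle v_h\rangle_{2\alpha}}{\langle c_h\rangle_\alpha^2}.
\]
For $h\ge0$, the product $\psi_h(k,\mu)(k-\mu)$ is nonnegative and not identically zero. Hence $c_h>0$. Clearly $v_h>0$ for every real $h$.

\begin{theorem}\label{T:Pois}
\begin{itemize}
\item[(i)] For all large $n$, uniformly in $\theta_0$ and $h$,
\[
\sup_z\Big|P\Big(\frac{\sqrt n(\hat\theta_h-\theta_0)}{\{\theta_0\Sigma_n(h)\}^{1/2}}\le z\Big)-\Phi(z)\Big|\le\frac{C\log^3n}{\sqrt n}.
\]
With the centring $\theta_0+\sqrt{\theta_0}\,b/J$, the bound is $C/\sqrt n$.
\item[(ii)] If $n/\sqrt{\theta_0}\to\tau<\infty$, then $\Sigma_n(h)\to\sigma^2(\tau,h)$ uniformly in $h$.
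\item[(iii)] If $\alpha=0$, then $\sigma^2(\tau,h)>1$ unless $A=h=1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Conditions (P1) and (P2):} In this proof let $z=(x-\theta_0)/\sqrt{\theta_0}$. Then $u=z$ and $\nabla u=-x/\theta_0$ at $t=0$. For $|t|\le1/(2\sqrt K)$, the weight $w_\theta$ is bounded, the score and its first two derivatives are at most $C(1+|z|)$ in absolute value, and $f_\theta/g\le e^{tz}$. The Poisson moment generating function gives $E_ge^{q|z|}\le C_q$ for every $q$. Since $R(\rho)\le C(1+\rho)^m$, both conditions hold with a fixed $M$.

\textit{The bias:} For $N\sim\Bin(n,\mu/n)$, write $\beta=E\psi_h(N,\mu)/\mu$ and $\bar\kappa=E\kappa(N,\mu)/\mu$. Regard $c$ and $v$ also as functions of $\mu$. All four functions are bounded, by Lemma \ref{L:cell} and (\ref{E:cv}). Differentiating $E\psi_h(N,\mu)$ in $\mu$ gives $c+\beta-\bar\kappa$. With (\ref{E:size}), this yields
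\begin{equation}\label{E:beta}
\mu\beta'(\mu)=c-\bar\kappa=E\Big[\Delta\psi_h(N',\mu)-\Big(\frac\mu{N'+1}\Big)^{1-A}\Big].
\end{equation}
For $k\ge1$ we have $\Delta\psi_h(k,\mu)=\int_k^{k+1}(\mu/y)^{1-A}dy$. So at $N'=k$ the bracket is bounded in absolute value by
\[
\frac C{1+k}R\Big(\frac\mu{1+k}\Big)\le\frac{C\,\omega(k,\mu)^{m+1}}{1+\mu}.
\]
The same bound holds at $k=0$ by Lemma \ref{L:cell}(ii). Together with Lemma \ref{L:cell}(i) and (iv), this shows that $|\beta|+|\mu\beta'|\le C/(1+\mu)$.

Put $\zeta(y)=(\sqrt{\theta_0}\,y)^\alpha\beta(ny)$ for $0<y\le\max g$. Then
\[
b=\sum_xg(x)\,z\,\zeta(g(x)),\qquad|\zeta(y)|+|y\zeta'(y)|\le\frac C{1+ny}.
\]
Splitting the sum at $|z|=\log n$ and using the exponential moments, we get
\begin{equation}\label{E:cells}
\sum_x|z|^j\min(g,1/n)\le C\sqrt{\theta_0}\,n^{-1}\log^{j+1}n,\qquad j=1,2.
\end{equation}
If $\sqrt{\theta_0}\le2\log n$, the case $j=1$ gives
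\begin{equation}\label{E:b}
|b|\le Cn^{-1}\log^3n.
\end{equation}

For larger $\theta_0$ we use cancellation. With $g(-1)=0$, we have $g(x)z=\sqrt{\theta_0}\{g(x-1)-g(x)\}$. The sum $\sum_x\int_{g(x)}^{g(x-1)}\zeta$ telescopes to zero, so
\[
b=\sqrt{\theta_0}\sum_x\int_{g(x)}^{g(x-1)}\{\zeta(g(x))-\zeta(y)\}\,dy.
\]
If $|z|\le\sqrt{\theta_0}/2$, then $g(x-1)/g(x)\in[1/2,3/2]$, and the cell contributes at most $C\theta_0^{-1/2}z^2\min(g,1/n)$. Any other cell contributes at most $Cg|z|$, and these terms sum to at most $Ce^{-\sqrt{\theta_0}/2}\le C/n$. The case $j=2$ of (\ref{E:cells}) gives (\ref{E:b}) again.

\textit{The variance:} By (\ref{E:H}), with the four functions evaluated at $\mu=ng(x)$,
\[
J=E_g\,w\big[\bar\kappa z^2-\beta\{(1+\alpha)z^2-x/\theta_0\}\big],\qquad V=E_g[w^2z^2v]-(E_g[wzc])^2.
\]
Every sequence of problems with $n\to\infty$ has a subsequence along which $h$ converges and $\theta_0$ and $n/\sqrt{\theta_0}$ have limits in $(0,\infty]$. We work along such a subsequence and call the last limit $\tau$.

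If $\mu$ has a limit in $(0,\infty)$, then $\beta,\bar\kappa,c,v$ converge to their Poisson versions. If $\mu\to\infty$, then $N/\mu\to1$ in probability, and they converge to $0,1,1,1$ by (\ref{E:cv}). In both cases Lemma \ref{L:cell} gives the required uniform integrability.

If $\theta_0$ has a finite limit, every cell mean tends to infinity. The limits of $J$ and $V$ are then $E(wz^2)>0$ and $\Var(wz)>0$, computed under the limiting Poisson law.

If $\theta_0\to\infty$, the local limit theorem shows that $(z,\sqrt{\theta_0}\,g)$ converges in law under $g$ to $(Z,\varphi(Z))$, where $Z$ is standard normal. Also $x/\theta_0\to1$ in $L^1(g)$. Then $E_g[wzc]\to0$ by symmetry. For $\tau=\infty$ we get $J\to\langle1\rangle_\alpha$ and $V\to\langle1\rangle_{2\alpha}$. For $\tau<\infty$ we get $V\to\langle v_h\rangle_{2\alpha}$ and, with $\bar\kappa$ now denoting its Poisson version,
\[
J\to\langle\bar\kappa\rangle_\alpha+\int\beta_h(\tau\varphi(z))\,\{z\varphi(z)^{1+\alpha}\}'\,dz=\langle\bar\kappa+\mu\beta_h'\rangle_\alpha=\langle c_h\rangle_\alpha.
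\]
Here we integrated by parts and used the first equality of (\ref{E:beta}), which holds for Poisson counts by the same differentiation. Since $h$ was allowed to vary with $n$, this proves (ii).

All these subsequential limits are positive, so (P3) holds with a fixed $M$ for all large $n$. Theorem \ref{T:BE} and (\ref{E:b}) now give (i).

For (iii), note that $\langle1\rangle_0=1$, and hence $\langle c_h\rangle_0^2\le\langle c_h^2\rangle_0\le\langle v_h\rangle_0$. Equality in the last step requires $\psi_h(\cdot,\mu)$ to be affine. Its values at $1,2,3$ then force $A=1$, and its value at $0$ forces $h=1$.
\end{proof}

The sample mean has variance one on this scale. Part (iii) thus shows that the full efficiency of the penalized disparities is not uniform in the Poisson mean. The loss depends on $h$, and we now minimize it. Define
\begin{gather*}
J_0=\langle c_0\rangle_\alpha,\qquad J_1=\langle\mu e^{-\mu}\rangle_\alpha,\\
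V_0=\langle v_0\rangle_{2\alpha},\qquad V_1=\langle\mu e^{-\mu}\beta_0\rangle_{2\alpha},\qquad V_2=\langle\mu e^{-\mu}(1-e^{-\mu})\rangle_{2\alpha},\\
G_1=J_1V_0-J_0V_1,\qquad G_2=J_0V_2-J_1V_1.
\end{gather*}

\begin{theorem}\label{T:opt}
\begin{itemize}
\item[(i)] The function $\sigma^2(\tau,\cdot)$ has a unique minimizer $h^*(\tau)$ on $[0,K]$, and $h^*$ is continuous. If $G_2>0$, then $h^*(\tau)$ is the point of $[0,K]$ nearest to $G_1/G_2$. Otherwise $h^*(\tau)=K$.
\item[(ii)] Let $\tilde\theta$ be one plus the sample median, and put $\hat h=h^*(n/\tilde\theta^{1/2})$. For every sequence $\theta_0\in[1/K,Kn^2]$,
\[
\frac{\sqrt n(\hat\theta_{\hat h}-\theta_0)}{\{\theta_0\min_{0\le h\le K}\Sigma_n(h)\}^{1/2}}\xrightarrow{\mathcal D}N(0,1).
\]
\item[(iii)] For large $\tau$ we have $G_2>0$. As $\tau\to\infty$, the ratio $G_1/G_2$ is asymptotic to a positive multiple of $\tau^\alpha$ if $\alpha>0$. If $\alpha=0$, it converges to
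\[
h_\infty(A)=\frac43\Big\{1-\int_0^\infty\mu e^{-\mu}\beta_0(\mu)\,d\mu\Big\}.
\]
\item[(iv)] If $0<A<1$, then $h^*(\tau)=0$ for all sufficiently small $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\psi_h(Y,\mu)=\psi_0(Y,\mu)-h\mu I(Y=0)$,
\[
\sigma^2(\tau,h)=\frac{V_0+2hV_1+h^2V_2}{(J_0+hJ_1)^2},\qquad\frac{\partial\sigma^2}{\partial h}=\frac{2(hG_2-G_1)}{(J_0+hJ_1)^3}.
\]
Here $J_0,J_1>0$. Moreover, $J_0G_2+J_1G_1$ is the value of $J_1^2\langle v_h\rangle_{2\alpha}$ at $h=-J_0/J_1$, and so is positive. Thus $G_2\le0$ implies $G_1>0$, and the sign of the derivative gives the formula. A unique minimizer of a jointly continuous function over a compact interval is continuous in the parameter.

(ii) It suffices to argue along the subsequences used in the proof of Theorem \ref{T:Pois}. By (\ref{E:b}) at $h=0,1$ and Lemma \ref{L:dec}(i), we have at $t=0$
\[
\sqrt n\,E\Pi\to0,\qquad E\nabla\Pi=O(1),\qquad\Var\Pi+\Var\nabla\Pi=O(1/n).
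\]

Suppose $\tau<\infty$. Then $\theta_0\to\infty$, so $X_1/\theta_0\to1$ in probability. Markov's inequality, applied to the fraction of observations with $|X_i/\theta_0-1|>\epsilon$, gives the same for $\tilde\theta/\theta_0$. Hence $\hat h\to h^*(\tau)$ in probability, and Theorem \ref{T:CLT} applies with $h=h^*(\tau)$. Also $\min_h\Sigma_n(h)\to\sigma^2(\tau,h^*(\tau))$ by Theorem \ref{T:Pois}(ii).

Suppose $\tau=\infty$. The limits of $J$ and $V$ then do not depend on $h$. So the coefficient of $h$ in $J$, which is $E\nabla\Pi$, tends to zero. The coefficient of $h^2$ in $V$ also tends to zero, and it bounds $n\Var\Pi$ by Lemma \ref{L:dec}(ii). Therefore $\sqrt n\,\Pi$ and $\nabla\Pi$ tend to zero in probability, and Theorem \ref{T:CLT} applies with $h=1$. Finally, $\min_h\Sigma_n(h)$ and $\Sigma_n(1)$ have the same limit.

(iii) The substitution $\mu=\tau\varphi(z)$ gives
\[
\langle F\rangle_q=2\tau^{-1-q}\int_0^{\tau\varphi(0)}\{2\log(\tau\varphi(0)/\mu)\}^{1/2}\mu^qF(\mu)\,d\mu.
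\]
If $|F(\mu)|\le C\mu e^{-\mu}$, dominated convergence shows that
\[
\langle F\rangle_q=2\tau^{-1-q}\sqrt{2\log\tau}\,\Big\{\int_0^\infty\mu^qF(\mu)\,d\mu+o(1)\Big\}.
\]
This applies to $J_1,V_1$ and $V_2$, while $J_0\to\langle1\rangle_\alpha$ and $V_0\to\langle1\rangle_{2\alpha}$. Hence $G_2\sim J_0V_2>0$. If $\alpha>0$, then $G_1\sim J_1V_0$, which gives the order $\tau^\alpha$. If $\alpha=0$, the limit follows from $\int\mu e^{-\mu}d\mu=1$ and $\int\mu e^{-\mu}(1-e^{-\mu})d\mu=3/4$.

(iv) Put $d=1-A\in(0,1)$. As $\mu\to0$, the event $Y=1$ gives the leading terms $c_0\sim\beta_0\sim\mu^d/A$ and $v_0\sim\mu^{2d}/A^2$. As $\tau\to0$, the argument $\tau\varphi(z)$ tends to zero uniformly in $z$. Since $\langle1\rangle_q=(2\pi)^{-q/2}(1+q)^{-3/2}$,
\[
\frac{J_1V_0}{J_0V_1}\to\Big\{\frac{(1+\alpha+d)(2+2\alpha+d)}{(2+\alpha)(1+2\alpha+2d)}\Big\}^{3/2}.
\]
The denominator in braces exceeds the numerator by $(\alpha+d)(1-d)>0$. So $G_1<0$ for small $\tau$. By the proof of (i), this forces $G_2>0$ and $h^*(\tau)=0$.
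\end{proof}

For $A\ne0$, integrating the Poisson series term by term gives
\[
h_\infty(A)=\frac43+\frac1A-\frac{2^A}{3A}\sum_{k\ge1}\frac{k^A\,\Gamma(k+2-A)}{2^k\,k!},
\]
where $\Gamma$ is now the gamma function. This equals $1$ for the likelihood disparity ($A=1$), as it should. It is about $1.125$ for the Hellinger distance ($A=1/2$). For Neyman's chi-square ($A=-1$) it is $7/6+(\log2)/3\approx1.398$.

These results are in qualitative agreement with the simulations of \citet{GB}. Their best penalty tends to rise with $n$ and with $\alpha$, and to fall with $\theta$. Here $n$ and $\theta$ enter through the single quantity $\tau=n/\sqrt\theta$. For the Hellinger distance with $K\geq2$, our optimum is $0$ at small $\tau$ and approaches about $1.125$ at large $\tau$. Their tabulated optima lie in $[0.3,0.7]$ at $n=10$ and in $[0.7,1]$ at $n=20$.

\section{Conclusions and Discussions}\label{S:end}

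The empty cell penalty is meant for sparse samples, and we have given a distribution theory that remains valid for them. The main findings are the following.
\begin{itemize}
\item The MPSDE satisfies a Berry--Esseen bound of the optimal order, under moment conditions that do not restrict the number of cells or their expected frequencies.
\item For $A<1$ the earlier limit theorem is a special case of our results. Moment conditions replace (SA7), and (SA5) is not needed once the estimator is centred at a zero of the expected estimating function.
\item Under the Poisson model the optimal penalty is an explicit function of $n/\sqrt\theta$. Estimating it from the sample median costs nothing at first order.
\end{itemize}

Like the earlier theorem, ours concern a local minimizer, although we also prove its local uniqueness. The optimality in Section \ref{S:h} refers to the variance of the limit law, and we make no claim about the exact mean squared error at a given small $n$. The Poisson proof uses a cancellation that makes the bias negligible. In models without it, such as the zeta model, a good penalty must balance $J^{-1}b$ against $\Sigma$. Theorem \ref{T:BE} supplies both quantities, but a plug-in rule for that case remains to be studied.

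\end{document}
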